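# Sharp Gaussian Universality of Multiple Nonlinear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of hierarchical targets $f^\star=g^\star\circ\mathbf p$ treat the hidden features $\mathbf p:\mathbb R^d\to\mathbb R^r$ as a standard Gaussian vector. The known general bounds justify this for at most $\sqrt d$ features, and they do not say when it is false. We determine which families of polynomial features are jointly Gaussian. Consider $r\le d^{1-\beta}$ orthonormal, balanced features of a fixed Hermite degree, for any fixed $\beta>0$. Up to factors independent of $r$ and $d$, their total variation distance to the Gaussian is the total Frobenius norm of a bounded number of cumulant tensors, capped at one. This gives

- the number of quadratic features at which universality fails: $d^{1/2}$ in the worst case, $d^{3/4}$ for the best diagonal features, and $d^{1-o(1)}$ for random features, which attain the best possible rate $r/d$;
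- the threshold for an order-$q$ Wishart tensor of $n$ vectors in $\mathbb R^k$ to be Gaussian: $n\asymp k^{3q/2}$ for even $q$ and $n\asymp k^q$ for odd $q$, in place of the sufficient condition $n\gg k^{2q-1}$.

The proof needs the Gram matrix of the feature gradients to be close to the identity only as an operator, and not in Frobenius norm.

## 1 Introduction

Three-layer networks can learn a target $g^\star\circ p$ by first extracting the nonlinear feature $p$ and then fitting the link (Nichani et al., 2023; Wang et al., 2023). Fu, Wang, Nichani and Lee (2024) extended this to $r$ quadratic features. Their analysis rests on a universality lemma: balanced, orthonormal quadratic features are within Wasserstein distance $\widetilde{\mathcal O}(r^2/\sqrt d)$ of $\mathcal N(0,\mathbf I_r)$. The hierarchical target can then be studied as if it were a Gaussian multi-index model.

Later work lets $r$ grow polynomially with $d$ and uses the sharper bound $\widetilde{\mathcal O}(r/\sqrt d)$ (Tabanelli et al., 2026). Dimension counting rules out universality only when $r>d$. Between $\sqrt d$ and $d$ these bounds give no information, and they do not distinguish structured features from random ones. We therefore ask:

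> *Which families of **multiple nonlinear features** are jointly Gaussian, and how many features can such a family contain?*

### 1.1 Main Contributions

- **A Two-Sided Universality Theorem.** The total variation distance between $\mathbf p$ and the Gaussian has the order of $\min\{1,\Delta\}$, where $\Delta$ is the sum of the Frobenius norms of the cumulant tensors of orders $3,\dots,L$ (Theorem 1). Neither $L$ nor the constants depend on $r$ or $d$. The theorem covers every fixed degree and, for balanced features, every growth exponent of $r$ below one. It also transfers to the spherical setting of Fu et al. (Corollary 2).

- **Exact Thresholds.** We compute the distance for worst-case, structured and random features (Corollary 3). The features in the experiments of Fu et al. belong to a worst-case family. We also determine the threshold and the rate of the central limit theorem for Gaussian Wishart tensors of every order (Corollary 4).

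### 1.2 Related Works

**Universality of Nonlinear Features.** The lemma of Fu et al. (2024) is a multivariate form of the second-order Poincaré inequality of Chatterjee (2009). Related Gaussian comparisons are used for random feature models (Wen et al., 2025), hierarchical spectral methods (Tabanelli et al., 2026) and intersections of quadratic thresholds (Diakonikolas et al., 2026). The standard general bound is that of Nourdin, Peccati and Réveillac (2010). Its usual expression through tensor contractions is at least of order $r/\sqrt d$ for every family considered here.

**Fourth Moment Theorems.** For fixed $r$, vanishing fourth cumulants imply joint Gaussianity (Nualart and Peccati, 2005; Peccati and Tudor, 2005). For $r=1$, the distance has the order of $|\kappa_3|+|\kappa_4|$. This was proved for smooth test functions by Biermé et al. (2012) and in total variation by Nourdin and Peccati (2015). Chen (2024) treats fixed $r$ in a smooth metric, and Mansanarez et al. (2025) give scalar Edgeworth expansions. We know of no earlier two-sided bound for general features that is uniform in $r$.

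**Wishart Matrices and Tensors.** A $k\times k$ Wishart matrix with $n$ degrees of freedom is asymptotically Gaussian exactly when $n\gg k^3$ (Jiang and Li, 2015; Bubeck et al., 2016). Brennan et al. (2021) study subsets of its entries. For tensors of order $q$, the condition $n\gg k^{2q-1}$ suffices in Wasserstein distance (Nourdin and Zheng, 2022; Mikulincer, 2022). For closely related ensembles, Kunisky, Moore and Wein (2024) placed the threshold for low-degree tests at $k^{3q/2}$ for even $q$ and $k^q$ for odd $q$. They regarded this as evidence of a statistical-computational gap. Corollary 4 shows that, for the Gaussian Wishart tensor, these are the thresholds for all tests.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. For a random tensor, $\|u\|_{L^2}=(\mathbb E\|u\|_{\rm F}^2)^{1/2}$. The tensor $f\otimes_j g$ contracts $j$ indices of $f$ with $j$ indices of $g$. Throughout, $\mathbf z\sim\mathcal N(0,\mathbf I_r)$ and
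$$d_{\rm TV}(\mathbf p,\mathbf z)=\tfrac12\sup_{|h|\le1}|\mathbb Eh(\mathbf p)-\mathbb Eh(\mathbf z)|.$$
Continuous $h$ suffice in this supremum. The Wasserstein-1 distance is $W_1$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $q$ and $\delta$ below. Any further dependence is shown by a subscript.

### 2.2 Problem Setup

**Data distribution.** The input is $\mathbf x\sim\mathcal N(0,\mathbf I_d)$. The sphere is treated in Corollary 2.

**Features.** Fix $q\ge2$. The Hermite tensors $H_n$ are defined by $e^{\langle\mathbf t,\mathbf x\rangle-\|\mathbf t\|^2/2}=\sum_n\langle H_n(\mathbf x),\mathbf t^{\otimes n}\rangle/n!$.

**Assumption 1 (Orthonormal features).** We have $p_i(\mathbf x)=\langle\mathbf A_i,H_q(\mathbf x)\rangle/\sqrt{q!}$, where $\mathbf A_1,\dots,\mathbf A_r$ are orthonormal symmetric tensors in $(\mathbb R^d)^{\otimes q}$.

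Thus $\mathbf p$ has mean zero and identity covariance. For $q=2$, $p_i=(\mathbf x^\top\mathbf A_i\mathbf x-\operatorname{tr}\mathbf A_i)/\sqrt2$. Assumption 1 is in force throughout.

Let $\mathbf M_{i,j}$ be $\mathbf A_i$ reshaped as a $d^{q-j}\times d^j$ matrix, and put
$$\boldsymbol\Sigma_j=\sum_{i=1}^r\mathbf M_{i,j}^\top\mathbf M_{i,j},\qquad \rho=\max_{1\le j\le q-1}\|\boldsymbol\Sigma_j\|_{\rm op}.$$
For quadratic features, $\rho=\|\sum_i\mathbf A_i^2\|_{\rm op}$.

**Assumption 2 (Spread features).** We have $\rho\le r^{-\delta}$ for a fixed $\delta\in(0,1]$.

**Remark 1.** Call the features *$K$-balanced* if $\|\mathbf M_{i,j}\|_{\rm op}\le K/\sqrt d$ for all $i$ and $1\le j\le q-1$. For $q=2$ and $K=\operatorname{polylog}d$, this is the condition of Fu et al. (2024). Since $\operatorname{tr}\boldsymbol\Sigma_1=r$, we always have $\rho\ge r/d$, and balanced features have $\rho\le K^2r/d$. If $K=\operatorname{polylog}d$ and $r\le d^{1-\beta}$, then $2\rho\le d^{-\beta/2}$ for large $d$. Assumption 2 then holds with $\delta=\beta/2$, which is the value we use whenever $\beta$ appears.

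**Cumulants.** Let $\kappa_m\in(\mathbb R^r)^{\otimes m}$ be the tensor of joint cumulants of order $m$ of $\mathbf p$. With $L=\lceil17+10/\delta\rceil$, define
$$\Delta=\sum_{m=3}^L\|\kappa_m\|_{\rm F},\qquad \mathcal E(\mathbf z)=\sum_{m=3}^L\frac{\langle\kappa_m,H_m(\mathbf z)\rangle}{m!}.$$

### 2.3 Technical Background: Wiener Chaos

For a tensor $f$ of order $n$, let $I_n(f)=\langle f,H_n(\mathbf x)\rangle$. Different orders are orthogonal, and $\|I_n(f)\|_{L^2}^2\le n!\|f\|_{\rm F}^2$, with equality for symmetric $f$. For symmetric $f$ and $g$,
$$\partial_aI_n(f)=nI_{n-1}(f(a,\cdot)),\qquad I_m(f)I_n(g)=\sum_{j=0}^{m\wedge n}j!\binom mj\binom njI_{m+n-2j}(f\otimes_jg).\tag{1}$$
The linear operator $\mathcal G$ sends constants to zero and $I_n(f)$ to $I_n(f)/n$. Appendix A states the other standard facts that we use.

## 3 Main Results

**Theorem 1.** *Under Assumptions 1 and 2,*
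$$c\min\{1,\Delta\}\le d_{\rm TV}(\mathbf p,\mathbf z)\le C\Delta,\qquad W_1(\mathbf p,\mathbf z)\le C\Delta.$$
*Moreover:*

1. *If $\Delta\le1$, then $d_{\rm TV}(\mathbf p,\mathbf z)=\frac12\mathbb E|\mathcal E(\mathbf z)|+\mathcal O(\Delta^{1+1/(L+1)})$.*
2. *If $\Delta\le c$, then $W_1(\mathbf p,\mathbf z)\ge c\Delta$.*
3. *We always have $d_{\rm TV}(\mathbf p,\mathbf z)\ge1-C\Delta^{-c}$.*

The proof is in Appendix C. We first discuss what the theorem says.

**An exact criterion.** The features become jointly Gaussian in total variation if and only if $\Delta\to0$. The total variation lower bounds are witnessed by polynomials of degree at most $L$ in the features. So if any statistic tells $\mathbf p$ from a Gaussian with constant advantage, a polynomial statistic of bounded degree does too.

**Arbitrary links.** Suppose a label $y$ depends on $\mathbf x$ only through $\mathbf p$. Then $(\mathbf p,y)$ is within $C\Delta$ of its Gaussian counterpart in total variation. The link needs no smoothness, and neither its degree nor its Lipschitz constant enters the error.

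**A fourth-order criterion.** All cumulants beyond the third are controlled by the quantity
$$\tau^2=\max_{1\le j\le q-1}\ \sum_{i_1,i_2,i_3,i_4}\langle\mathbf A_{i_1}\otimes_j\mathbf A_{i_2},\ \mathbf A_{i_3}\otimes_j\mathbf A_{i_4}\rangle^2.$$

**Corollary 1.** *Under Assumptions 1 and 2, $d_{\rm TV}(\mathbf p,\mathbf z)\lesssim\|\kappa_3\|_{\rm F}+\tau$. If the $\mathbf A_i$ have nonnegative entries, or are commuting matrices, or if $r=1$, then*
$$d_{\rm TV}(\mathbf p,\mathbf z)\asymp\min\{1,\|\kappa_3\|_{\rm F}+\|\kappa_4\|_{\rm F}\}.$$

For $r=1$, Assumption 2 always holds, and this is the theorem of Nourdin and Peccati (2015).

**Inputs on the sphere.** The same criterion applies in the setting of Fu et al. (2024).

**Corollary 2.** *Let $\mathbf A_1,\dots,\mathbf A_r$ be orthonormal, traceless, $K$-balanced symmetric matrices, with $K=\operatorname{polylog}d$, $r\le d^{1-\beta}$ and $d$ large. For $\bar{\mathbf x}$ uniform on $\mathbb S^{d-1}(\sqrt d)$, let $\bar p_i=\sqrt{(d+2)/(2d)}\;\bar{\mathbf x}^\top\mathbf A_i\bar{\mathbf x}$. Let $\Delta$ be computed from the $\mathbf A_i$ as above. Then*
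$$c\min\{1,\Delta\}-C\sqrt{r/d}\ \le\ d_{\rm TV}(\bar{\mathbf p},\mathbf z)\ \le\ C\big(\Delta+\sqrt{r/d}\big).$$
*The upper bound also holds for $W_1(\bar{\mathbf p},\mathbf z)$.*

## 4 Proof Roadmap of Theorem 1

For smooth $\phi:\mathbb R^r\to\mathbb R$, put $|\phi|_l=\sup\|\nabla^l\phi\|_{\rm F}$. We call $\phi$ a *test function* if $|\phi|_l<\infty$ for all $l\ge1$. Stein's method asks us to bound
$$S(\phi)=\mathbb E\big[\langle\mathbf p,\nabla\phi(\mathbf p)\rangle-\operatorname{tr}\nabla^2\phi(\mathbf p)\big].$$
Let $\mathbf J(\mathbf x)\in\mathbb R^{r\times d}$ be the Jacobian of $\mathbf p$, and let $\boldsymbol\Gamma=\mathbf J\mathbf J^\top/q$. One integration by parts gives $S(\phi)=\mathbb E\langle\boldsymbol\Gamma-\mathbf I,\nabla^2\phi(\mathbf p)\rangle$. The usual proof now applies Cauchy–Schwarz. For random features, $\boldsymbol\Gamma-\mathbf I$ has $r^2$ entries of size $d^{-1/2}$, so that proof stops at $r=\sqrt d$.

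We proceed in two stages. The first puts more derivatives on $\phi$, until only cumulants and a negligible remainder are left. The second takes those derivatives off at a constant cost. Errors are measured against $\varepsilon=\rho^{2+1/\delta}$, which satisfies $\varepsilon\le\min\{1,\Delta\}$ by Lemma 2 in Appendix A.

### 4.1 Stage 1: Extracting the Cumulants

**Proposition 1 (Cumulant expansion).** *There is a polynomial map $u:\mathbb R^d\to(\mathbb R^r)^{\otimes(L+1)}$ of degree at most $C$, with $\|u\|_{L^2}\lesssim\varepsilon^2$, such that every test function satisfies*
$$S(\phi)=\sum_{m=3}^L\frac{\mathbb E\langle\kappa_m,\nabla^m\phi(\mathbf p)\rangle}{(m-1)!}+\mathbb E\langle u,\nabla^{L+1}\phi(\mathbf p)\rangle.$$

The proof is in Appendix B.1. Expansions of this kind go back to Barbour (1986) and Nourdin and Peccati (2010); see also Fathi (2021). What we need is the size of the remainder when $r$ is large. Each step adds a feature index, and summing over that index could cost a factor $\sqrt r$. We show that each step costs only a constant, and that about half of the steps, or more, gain a factor $\sqrt\rho$.

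### 4.2 Stage 2: Removing the Derivatives

The matrix $\boldsymbol\Gamma-\mathbf I$ may have a large Frobenius norm, but it is small as an operator on polynomials.

**Lemma 1 (Operator bound).** *If $v:\mathbb R^d\to\mathbb R^r$ is a polynomial of degree at most $D$, then $\|(\boldsymbol\Gamma-\mathbf I)v\|_{L^2}\le C_D\sqrt\rho\,\|v\|_{L^2}$.*

We prove this in Appendix B.2 by bounding tensor flattenings, in the spirit of Haagerup and Pisier (1993). It lets us invert $\boldsymbol\Gamma$ by a truncated Neumann series. We can then integrate by parts in the opposite direction while keeping all degrees bounded.

**Proposition 2 (Removing derivatives).** *Let $u:\mathbb R^d\to(\mathbb R^r)^{\otimes m}$ be a polynomial of degree at most $D$. For every integer $N\ge1$ and every test function,*
$$|\mathbb E\langle u,\nabla^m\phi(\mathbf p)\rangle|\le C_{D,m,N}\|u\|_{L^2}\Big(|\phi|_1+\rho^{N/2}\sum_{l=2}^m|\phi|_l\Big).$$

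Since $N$ is arbitrary, this handles bounded functions smoothed at any polynomially small scale. A crude estimate removes that smoothing. Let $P_t$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^r$.

**Proposition 3 (Small scales).** *For every integer $N\ge1$, every $s>0$ and every continuous $h$ with $|h|\le1$,*
$$|\mathbb Eh(\mathbf p)-\mathbb EP_sh(\mathbf p)|\le C_N\,r\,(\sqrt s+\rho^N).$$

These two propositions are proved in Appendices B.3 and B.4. The second uses a localized integration by parts, as in Bally and Caramellino (2014).

## 5 Examples

**Structured and random features.** Call a family *diagonal* if $p_i=\sum_aw_{ia}h_q(x_a)$, where $h_q$ is the normalized Hermite polynomial. For $d=2^b$ and $\mathcal S\subseteq\mathbb F_2^b\setminus\{0\}$, the *Walsh features* are
$$p_s=d^{-1/2}\sum_{a\in\mathbb F_2^b}(-1)^{\langle s,a\rangle}h_q(x_a),\qquad s\in\mathcal S.$$
They are orthonormal and $1$-balanced. Let $\nu_m$ be the number of ordered $m$-tuples in $\mathcal S$ with sum zero. *Random features* are given by an orthonormal basis of the span of $r$ independent symmetrized standard Gaussian tensors.

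**Corollary 3.**

1. *(Worst case.) Every $K$-balanced family has $d_{\rm TV}\lesssim Kr/\sqrt d$ if $q$ is even, and $d_{\rm TV}\lesssim K^2r^{3/2}/d$ if $q$ is odd.*
2. *(Walsh features.) If $r\le d^{1-\beta}$, then $d_{\rm TV}\asymp\min\{1,\ \mathbf 1_{q\text{ even}}\sqrt{\nu_3/d}+\sqrt{\nu_4}/d\}$.*
3. *(Diagonal features.) If $r/d^{3/4}\to\infty$, then $d_{\rm TV}\to1$.*
4. *(Best case.) Every family has $d_{\rm TV}\gtrsim\min\{1,r/d\}^4$, and under Assumption 2 it has $d_{\rm TV}\gtrsim r/d$. If $r\le d^{1-\beta}$ and $d$ is large, random features have $d_{\rm TV}\asymp r/d$ with probability at least $0.99$.*

For quadratic features with $3\le r\le d^{1-\beta}$, this gives four different thresholds. The counts $\nu_3,\nu_4$ are in Appendix D.3.

| Features | Order of $d_{\rm TV}$, capped at 1 | Threshold for $r$ |
|---|---|---|
| Walsh, $\mathcal S$ a subspace without $0$ | $r/d^{1/2}$ | $d^{1/2}$ |
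| Walsh, $\mathcal S$ an affine subspace avoiding $0$ | $r^{3/2}/d$ | $d^{2/3}$ |
| Walsh, $\mathcal S$ a random subset of $\{s:s_1=1\}$ | $r/d+r^2/d^{3/2}$ | $d^{3/4}$ |
| Random features | $r/d$ | $d^{1-o(1)}$ |

The first family attains the worst-case bound for every $q$, even or odd. For $q=2$ and $r=3$, it is the family used in the experiments of Fu et al. (2024). By Corollary 2, the three Walsh thresholds are the same on the sphere.

**Wishart tensors.** Let $\mathbf x_1,\dots,\mathbf x_n\sim\mathcal N(0,\mathbf I_k)$ be independent, and let $\mathbf W=n^{-1/2}\sum_sH_q(\mathbf x_s)$. Its entries with distinct indices are those of $n^{-1/2}\sum_s\mathbf x_s^{\otimes q}$. Let $\mathbf G$ be the centered Gaussian tensor with the same covariance as $\mathbf W$.

**Corollary 4.** *For all $q\ge2$, $k\ge2q$ and $n\ge1$, with constants depending only on $q$,*
$$d_{\rm TV}(\mathbf W,\mathbf G)\asymp\min\{1,\eta\},\qquad \eta=\begin{cases}\sqrt{k^{3q/2}/n},&q\text{ even},\\ k^q/n,&q\text{ odd}.\end{cases}$$
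*If $n\to\infty$ and $\eta\to\infty$, the distance tends to $1$. Both statements also hold if only the entries with distinct indices are observed.*

For $q=3$, the threshold is $n\asymp k^3$, where the earlier bound required $n\gg k^5$.

## 6 Conclusions and Discussions

**Comparison with Fu et al. (2024).** Up to logarithms, their lemma gives universality in $W_1$ for $r\ll d^{1/4}$. Under their assumptions on the features, Corollary 2 gives a necessary and sufficient condition in total variation for all $r\le d^{1-\beta}$. Their general inequality also applies to nonpolynomial features, which we do not treat. Our results concern the law of the features, and we make no claim about the sample complexity of training.

**Conclusions.** Balancedness alone guarantees universality for about $\sqrt d$ quadratic features and no more. Past that point, the answer depends on the algebraic relations among the features. A bounded number of cumulants records all the relations that matter.

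**Future works.** We leave open the window $r=d^{1-o(1)}$, where our constants deteriorate, and families that mix several degrees. We also do not know whether $\kappa_3$ and $\kappa_4$ always suffice, as they do in the cases of Corollary 1. The obstacle is that symmetrization may make $\|\kappa_4\|_{\rm F}$ much smaller than $\tau$.

## References

- V. Bally and L. Caramellino. On the distances between probability density functions. *Electron. J. Probab.*, 2014.
- A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields*, 1986.
- H. Biermé, A. Bonami, I. Nourdin and G. Peccati. Optimal Berry–Esseen rates on the Wiener space: the barrier of third and fourth cumulants. *ALEA*, 2012.
- M. Brennan, G. Bresler and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. Preprint, 2021.
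- S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- H. Chen. Optimal rate of convergence for vector-valued Wiener–Itô integral. *ALEA*, 2024.
- I. Diakonikolas, D. M. Kane, M. Ma, L. Ren and T. Tran. Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114, 2026.
- M. Fathi. Higher-order Stein kernels for Gaussian approximation. *Studia Math.*, 2021.
- H. Fu, Z. Wang, E. Nichani and J. D. Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. arXiv:2411.17201, 2024.
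- U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Math. J.*, 1993.
- T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.*, 2015.
- D. Kunisky, C. Moore and A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735, 2024.
- P. Mansanarez, G. Poly and Y. Swan. Edgeworth expansion on Wiener chaos. Preprint, 2025.
- D. Mikulincer. A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. *Int. Math. Res. Not.*, 2022.
- E. Nichani, A. Damian and J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. *NeurIPS*, 2023.
- I. Nourdin and G. Peccati. Cumulants on the Wiener space. *J. Funct. Anal.*, 2010.
- I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.
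- I. Nourdin and G. Peccati. The optimal fourth moment theorem. *Proc. Amer. Math. Soc.*, 2015.
- I. Nourdin, G. Peccati and A. Réveillac. Multivariate normal approximation using Stein's method and Malliavin calculus. *Ann. Inst. H. Poincaré Probab. Statist.*, 2010.
- I. Nourdin and J. Rosiński. Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Ann. Probab.*, 2014.
- I. Nourdin and G. Zheng. Asymptotic behavior of large Gaussian correlated Wishart matrices. *J. Theoret. Probab.*, 2022.
- D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.
- G. Peccati and M. Taqqu. *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer, 2011.
- G. Peccati and C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, 2005.
- H. Tabanelli, Y. Dandi, L. Pesce and F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867, 2026.
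- Z. Wang, E. Nichani and J. D. Lee. Learning hierarchical polynomials with three-layer neural networks. Preprint, 2023.
- G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325, 2025.

# Appendix

## A Technical Background

### A.1 Cited Facts

**(F1) Integration by parts** (Nourdin and Peccati, 2012). Let $\nabla^*v=\langle\mathbf x,v\rangle-\operatorname{div}v$. Let $v:\mathbb R^d\to\mathbb R^d$ and $\psi:\mathbb R^d\to\mathbb R$ be smooth, with polynomially bounded values and first derivatives. Then
$$\mathbb E\langle v,\nabla\psi\rangle=\mathbb E[\psi\,\nabla^*v],\qquad\|\nabla^*v\|_{L^2}^2\le\|v\|_{L^2}^2+\|\nabla v\|_{L^2}^2.$$
If $v$ is a polynomial of degree at most $D$, the last sum is at most $(D+1)\|v\|_{L^2}^2$. For a polynomial $u$, we have $\operatorname{Cov}(u,\psi)=\mathbb E\langle\nabla\mathcal Gu,\nabla\psi\rangle$.

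**(F2) Cumulants** (Nourdin and Peccati, 2010). For a scalar polynomial $F$, set $F_1=F$ and $F_{m+1}=\langle\nabla F,\nabla\mathcal GF_m\rangle$. The $m$-th cumulant of $F$ is $(m-1)!\,\mathbb EF_m$.

**(F3) Diagram formula** (Peccati and Taqqu, 2011). Give each of $m$ vertices $q$ legs. A *diagram* $G$ pairs up all the legs, never within one vertex. Let $T_G(i_1,\dots,i_m)$ be the contraction of $\mathbf A_{i_1},\dots,\mathbf A_{i_m}$ along $G$. Then $\kappa_m=(q!)^{-m/2}\sum_GT_G$, where the sum runs over connected diagrams.

**(F4) Fourth cumulants** (Nourdin and Rosiński, 2014, from the formula for the covariance of squares). We have $\kappa_4(i,i,i',i')\ge\sum_{j=1}^{q-1}\|\mathbf A_i\otimes_j\mathbf A_{i'}\|_{\rm F}^2$.

**(F5) Polynomials.** Let $Q\ne0$ be a polynomial of degree at most $D$ in Gaussian variables. Hypercontractivity gives $\|Q\|_{L^4}\le3^{D/2}\|Q\|_{L^2}$, and hence $\|Q\|_{L^2}\le3^D\|Q\|_{L^1}$. Also $\Pr(|Q|\le a\|Q\|_{L^2})\le C_Da^{1/D}$ for $a>0$ (Carbery and Wright, 2001).

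### A.2 Smoothing

Let $P_th(\mathbf y)=\mathbb Eh(e^{-t}\mathbf y+\sqrt{1-e^{-2t}}\,\mathbf z)$ and $\theta_t=(e^{2t}-1)^{-1/2}$. Then $\theta_t\le t^{-1/2}$ and $\int_0^s\theta_t\,dt\le2\min\{1,\sqrt s\}$. Differentiating the Gaussian density gives
$$\nabla^lP_th(\mathbf y)=\theta_t^l\,\mathbb E\big[h(e^{-t}\mathbf y+\sqrt{1-e^{-2t}}\,\mathbf z)H_l(\mathbf z)\big].$$
Apply Bessel's inequality to $h$, or to each coordinate of $\nabla h$ using $\nabla P_th=e^{-t}P_t\nabla h$. This yields
$$|P_th|_l\le\sqrt{l!}\,\theta_t^l\quad\text{if }|h|\le1,\qquad |P_th|_l\le\sqrt{l!}\,e^{-t}\theta_t^{l-1}\quad\text{if $h$ is 1-Lipschitz}.\tag{2}$$
The generator of $P_t$ is $\mathcal L\phi(\mathbf y)=\operatorname{tr}\nabla^2\phi(\mathbf y)-\langle\mathbf y,\nabla\phi(\mathbf y)\rangle$. Therefore, for $0<s<s'\le\infty$,
$$\mathbb EP_sh(\mathbf p)-\mathbb EP_{s'}h(\mathbf p)=\int_s^{s'}S(P_th)\,dt,\qquad\text{where }P_\infty h=\mathbb Eh(\mathbf z).\tag{3}$$

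### A.3 A Lower Bound on the Fourth Cumulant

**Lemma 2.** *We have $\|\kappa_4\|_{\rm F}\ge\max\{\rho^2/r,\ r/d\}$. Under Assumption 2, $\varepsilon\le\min\{1,\Delta\}$ and $r\le1/\varepsilon$.*

*Proof.* By Cauchy–Schwarz and (F4), for each $1\le j\le q-1$,
$$r\|\kappa_4\|_{\rm F}\ge\sum_{i,i'}\kappa_4(i,i,i',i')\ge\sum_{i,i'}\|\mathbf M_{i,j}\mathbf M_{i',j}^\top\|_{\rm F}^2=\|\boldsymbol\Sigma_j\|_{\rm F}^2.$$
For some $j$, the right side is at least $\rho^2$. For $j=1$, it is at least $(\operatorname{tr}\boldsymbol\Sigma_1)^2/d=r^2/d$. Assumption 2 gives $\rho\le1$ and $r\le\rho^{-1/\delta}$, which imply the remaining claims. ∎

## B Proofs for Section 4

The following observation is used repeatedly. The linear map $f\mapsto(\mathbf M_{i,j}f)_{i\le r}$ has operator norm $\|\boldsymbol\Sigma_j\|_{\rm op}^{1/2}$, and
$$\|\boldsymbol\Sigma_j\|_{\rm op}^{1/2}\le\sqrt\rho\le1\quad(1\le j\le q-1),\qquad\|\boldsymbol\Sigma_q\|_{\rm op}=1.\tag{4}$$
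The last equality holds by orthonormality. The same bounds hold for the transposed map, and when the map acts on some indices of a larger tensor.

### B.1 Proof of Proposition 1

For a scalar polynomial $u$, define $(\mathcal Ru)_i=\langle\nabla p_i,\nabla\mathcal Gu\rangle$. For a tensor-valued $u$, apply $\mathcal R$ to each entry, which adds one index. By (F1) and the chain rule,
$$\mathbb E\langle u,\nabla^m\phi(\mathbf p)\rangle=\langle\mathbb Eu,\mathbb E\nabla^m\phi(\mathbf p)\rangle+\mathbb E\langle\mathcal Ru,\nabla^{m+1}\phi(\mathbf p)\rangle.$$
Set $u_1=\mathbf p$ and $u_{m+1}=\mathcal Ru_m$. Fact (F2), applied to $\langle\mathbf t,\mathbf p\rangle$ for every $\mathbf t$, shows that the symmetrization of $\mathbb Eu_m$ is $\kappa_m/(m-1)!$. Here $\kappa_1=0$ and $\kappa_2=\mathbf I$. Applying the display $L$ times gives the stated identity with $u=u_{L+1}$.

It remains to bound $u_{L+1}$. For symmetric $f$ and $n\ge1$, (1) gives
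$$(\mathcal RI_n(f))_i=\sum_{j=1}^{q\wedge n}c_{n,j}\,I_{n+q-2j}(\mathbf A_i\otimes_jf),\tag{5}$$
where $c_{n,j}$ depends only on $n,j,q$. By (4), the terms are of two kinds.

- The term $j=q$ lowers the degree by $q$. It multiplies the $L^2$ norm by at most $C_n$.
- A term $j<q$ raises the degree by at most $q-2$. It multiplies the $L^2$ norm by at most $C_n\sqrt\rho$.

In both cases, the norm includes the sum over the new index $i$.

Thus $u_{L+1}$ is a sum of at most $q^L$ terms, one for each sequence of choices of $j$. All degrees that occur are at most $q(L+1)$. Consider a nonzero term with $a$ choices of the first kind and $b=L-a$ of the second. Its degree is nonnegative and at most $q-aq+b(q-2)$. Hence $a\le b+1$, that is, $b\ge(L-1)/2$. Since $\|u_1\|_{L^2}=\sqrt r\le\rho^{-1/(2\delta)}$ and $L\ge17+10/\delta$,
$$\|u_{L+1}\|_{L^2}\lesssim\rho^{(L-1)/4-1/(2\delta)}\le\rho^{4+2/\delta}=\varepsilon^2.\qquad∎$$

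### B.2 Proof of Lemma 1

We have $\boldsymbol\Gamma=\mathcal R\mathbf p$ and $\mathbb E\boldsymbol\Gamma=\mathbf I$. So (5) gives
$$(\boldsymbol\Gamma-\mathbf I)_{ii'}=\sum_{j=1}^{q-1}c_j\,I_{2q-2j}(\mathbf A_i\otimes_j\mathbf A_{i'}).$$
It suffices to treat $v_{i'}=I_n(f_{i'})$ with symmetric $f_{i'}$ and $n\le D$. Apply the product formula (1) and expand the symmetrization of $\mathbf A_i\otimes_j\mathbf A_{i'}$. The $i$-th coordinate of $(\boldsymbol\Gamma-\mathbf I)v$ becomes a combination of at most $C_D$ chaos terms, with coefficients at most $C_D$. Their kernels have the form
$$B_i(\alpha,\gamma,\omega)=\sum_{i',\sigma,\alpha',\gamma'}\mathbf A_i(\sigma,\alpha,\alpha')\,\mathbf A_{i'}(\sigma,\gamma,\gamma')\,f_{i'}(\alpha',\gamma',\omega).$$
The Greek letters are blocks of indices in $[d]$. The block $\sigma$ has length $j\in[1,q-1]$, and the others may be empty. We show that $\|B\|_{\rm F}\le\sqrt\rho\,\|f\|_{\rm F}$, where both norms include the feature index.

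Suppose first that $\alpha$ or $\gamma'$ is nonempty. We obtain $B$ from $f$ by two linear maps:

1. the map $(i',\gamma')\to(\sigma,\gamma)$ given by $\mathbf A_{i'}$;
2. the map $(\sigma,\alpha')\to(i,\alpha)$ given by $\mathbf A_i$.

By (4), both have norm at most $1$. The first has norm at most $\sqrt\rho$ if $\gamma'$ is nonempty. The second has norm at most $\sqrt\rho$ if $\alpha$ is nonempty.

Now suppose that $\alpha$ and $\gamma'$ are both empty. Then $\alpha'$ and $\gamma$ have length $q-j\in[1,q-1]$, and we contract in the other order. First apply the map $\alpha'\to(i,\sigma)$ given by $\mathbf A_i$. Then apply the map $(i',\sigma)\to\gamma$ given by $\mathbf A_{i'}$. By (4), each has norm at most $\sqrt\rho$. ∎

### B.3 Proof of Proposition 2

For a test function $\psi$, we have $\nabla_{\mathbf x}(\psi\circ\mathbf p)=\mathbf J^\top\nabla\psi(\mathbf p)$. Hence (F1) gives, for $w:\mathbb R^d\to\mathbb R^r$,
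$$\mathbb E\langle\boldsymbol\Gamma w,\nabla\psi(\mathbf p)\rangle=\tfrac1q\,\mathbb E\big[\psi(\mathbf p)\,\nabla^*(\mathbf J^\top w)\big].\tag{6}$$
Given a polynomial $v:\mathbb R^d\to\mathbb R^r$ of degree at most $D$, put
$$w=\sum_{l=0}^{N-1}(\mathbf I-\boldsymbol\Gamma)^lv,\qquad e=(\mathbf I-\boldsymbol\Gamma)^Nv,\qquad v'=\tfrac1q\nabla^*(\mathbf J^\top w).$$
Then $v=\boldsymbol\Gamma w+e$, so
$$\mathbb E\langle v,\nabla\psi(\mathbf p)\rangle=\mathbb E[v'\psi(\mathbf p)]+\mathbb E\langle e,\nabla\psi(\mathbf p)\rangle.$$
All these polynomials have degree at most $C_{D,N}$. Repeated use of Lemma 1 gives
$$\|w\|_{L^2}\le C_{D,N}\|v\|_{L^2},\qquad\|e\|_{L^2}\le C_{D,N}\rho^{N/2}\|v\|_{L^2}.$$
It also gives $\|\mathbf J^\top w\|_{L^2}^2=q\,\mathbb E\langle w,\boldsymbol\Gamma w\rangle\le C_{D,N}\|w\|_{L^2}^2$. By (F1), $\|v'\|_{L^2}\le C_{D,N}\|v\|_{L^2}$.

Apply this with $v=u(i_1,\dots,i_{m-1},\cdot)$ and $\psi=\partial_{i_1}\cdots\partial_{i_{m-1}}\phi$. Sum the identities, and the squares of the norm bounds, over $i_1,\dots,i_{m-1}$. We obtain a polynomial $u'$ with values in $(\mathbb R^r)^{\otimes(m-1)}$ and $\|u'\|_{L^2}\le C_{D,N}\|u\|_{L^2}$, such that
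$$\big|\mathbb E\langle u,\nabla^m\phi(\mathbf p)\rangle-\mathbb E\langle u',\nabla^{m-1}\phi(\mathbf p)\rangle\big|\le C_{D,N}\rho^{N/2}\|u\|_{L^2}|\phi|_m.$$
Repeat until one derivative remains, and then apply Cauchy–Schwarz. ∎

### B.4 Proof of Proposition 3

Constants in this proof may depend on $N$. Let $Y=\operatorname{tr}(\boldsymbol\Gamma-\mathbf I)^{2N}$. By Lemma 1,
$$\mathbb EY=\sum_{i=1}^r\|(\boldsymbol\Gamma-\mathbf I)^N\mathbf e_i\|_{L^2}^2\lesssim r\rho^N.$$
Fix a smooth Lipschitz $\zeta:\mathbb R\to[0,1]$ with $\zeta(0)=1$ that vanishes on $[4^{-N},\infty)$, and set $\chi=\zeta(Y)$. Then $\mathbb E(1-\chi)\lesssim r\rho^N$.

On the set $\{Y\le4^{-N}\}$ we have $\|\boldsymbol\Gamma-\mathbf I\|_{\rm op}\le\frac12$, so $\|\mathbf J\|_{\rm op}$ and $\|\boldsymbol\Gamma^{-1}\|_{\rm op}$ are bounded. On the same set,
$$\|\partial_a\boldsymbol\Gamma\|_{\rm F}\lesssim\|\partial_a\mathbf J\|_{\rm F},\qquad|\partial_aY|\le2N\|(\boldsymbol\Gamma-\mathbf I)^{2N-1}\|_{\rm F}\|\partial_a\boldsymbol\Gamma\|_{\rm F}\lesssim\|\partial_a\mathbf J\|_{\rm F},$$
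because $\|(\boldsymbol\Gamma-\mathbf I)^{2N-1}\|_{\rm F}\le\sqrt Y\le1$.

The matrix field $\mathbf V=\frac1q\chi\,\mathbf J^\top\boldsymbol\Gamma^{-1}$, extended by zero, is therefore smooth. It satisfies $\|\mathbf V\|_{\rm F}\lesssim\sqrt r$ and $\|\partial_a\mathbf V\|_{\rm F}\lesssim\sqrt r\,\|\partial_a\mathbf J\|_{\rm F}$. Since $\sum_a\mathbb E\|\partial_a\mathbf J\|_{\rm F}^2=q(q-1)r$, (F1) gives $\sum_i\|\nabla^*(\mathbf V\mathbf e_i)\|_{L^2}^2\lesssim r^2$.

Apply (6) with $w=\chi\boldsymbol\Gamma^{-1}\mathbf e_i$ and $\psi=\partial_i\phi$, and sum over $i$:
$$\big|\mathbb E[\chi\operatorname{tr}\nabla^2\phi(\mathbf p)]\big|=\Big|\sum_i\mathbb E\big[\partial_i\phi(\mathbf p)\,\nabla^*(\mathbf V\mathbf e_i)\big]\Big|\lesssim r|\phi|_1.$$
Also $\mathbb E|\langle\mathbf p,\nabla\phi(\mathbf p)\rangle|\le\sqrt r\,|\phi|_1$. Thus $|\mathbb E[\chi\,\mathcal LP_th(\mathbf p)]|\lesssim r\theta_t$ by (2). Integrating over $t\in(0,s)$ gives $|\mathbb E[\chi\,(P_sh-h)(\mathbf p)]|\lesssim r\sqrt s$. Removing the factor $\chi$ costs at most $2\mathbb E(1-\chi)$. ∎

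## C Proof of Theorem 1

### C.1 Part 1: Upper Bounds

Take $t_0=\varepsilon^6\le1$ and $N=\lceil6L(2+1/\delta)\rceil$, so that $\rho^N\le t_0^L$. For $t\ge t_0$ and $1\le l\le L+1$, we then have $\rho^{N/2}\theta_t^{l-1}\le1$. Apply Proposition 2 to each term of Proposition 1, viewing $\kappa_m$ as a constant polynomial. Using (2) and $\varepsilon^2\le\Delta$, we get for all $t\ge t_0$
$$|S(P_th)|\lesssim\Delta\theta_t\quad\text{if }|h|\le1,\qquad|S(P_th)|\lesssim\Delta e^{-t}\quad\text{if $h$ is 1-Lipschitz}.$$

Let $h$ be continuous with $|h|\le1$. Proposition 3 and $r\le1/\varepsilon$ give $|\mathbb Eh(\mathbf p)-\mathbb EP_{t_0}h(\mathbf p)|\lesssim\varepsilon^2$. With (3), this yields
$$|\mathbb Eh(\mathbf p)-\mathbb EP_sh(\mathbf p)|\lesssim\varepsilon^2+\Delta\min\{1,\sqrt s\},\qquad t_0\le s\le\infty.\tag{7}$$
Taking $s=\infty$ proves $d_{\rm TV}\lesssim\Delta$.

For 1-Lipschitz $h$, the definition of $P_t$ gives $|\mathbb Eh(\mathbf p)-\mathbb EP_{t_0}h(\mathbf p)|\lesssim\sqrt{rt_0}\le\varepsilon^2$. With (3), this proves $W_1\lesssim\Delta$.

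### C.2 Part 2: The Leading Term

Suppose $\Delta\le1$, and let $h$ be continuous with $|h|\le1$. The function $\langle\kappa_m,\nabla^mP_th\rangle$ is bounded by $C\Delta\theta_t^m$. By Part 1, evaluating it at $\mathbf z$ instead of $\mathbf p$ changes its mean by at most $C\Delta^2\theta_t^m$. Moreover, $\mathbb E\nabla^mP_th(\mathbf z)=e^{-mt}\,\mathbb E[h(\mathbf z)H_m(\mathbf z)]$. Proposition 1 and $\varepsilon\le\Delta$ therefore give
$$S(P_th)=\sum_{m=3}^L\frac{e^{-mt}}{(m-1)!}\,\mathbb E\big[h(\mathbf z)\langle\kappa_m,H_m(\mathbf z)\rangle\big]+\mathcal O\Big(\Delta^2\sum_{m=3}^{L+1}\theta_t^m\Big).$$
Integrate over $t\ge s$, where $s=\Delta^{2/(L+1)}\in[t_0,1]$. We have $\int_s^\infty e^{-mt}dt=1/m+\mathcal O(s)$, and $\int_s^\infty\theta_t^m\,dt\le2s^{-L/2}$ for $m\le L+1$. Adding (7), the total error is $\mathcal O(\Delta\sqrt s+\Delta^2s^{-L/2})$. Hence
$$\mathbb Eh(\mathbf p)-\mathbb Eh(\mathbf z)=\mathbb E[h(\mathbf z)\mathcal E(\mathbf z)]+\mathcal O\big(\Delta^{1+1/(L+1)}\big).\tag{8}$$
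Taking the supremum over $h$ proves item 1.

### C.3 Part 3: Lower Bounds

We have $\|\mathcal E\|_{L^2}^2=\sum_m\|\kappa_m\|_{\rm F}^2/m!\asymp\Delta^2$, and likewise $\|P_1\mathcal E\|_{L^2}\asymp\Delta$. By (F5), both $L^1$ norms are of order $\Delta$. Item 1 now gives $d_{\rm TV}\gtrsim\Delta$ whenever $\Delta\le c_0$, for a small constant $c_0$.

The function $h=P_1\operatorname{sign}(P_1\mathcal E)$ is bounded by $1$, and it is 1-Lipschitz by (2). Since $P_1$ is self-adjoint, $\mathbb E[h\mathcal E]=\mathbb E|P_1\mathcal E|$. So (8) proves item 2.

The next lemma covers the range $\Delta>c_0$ and item 3, which completes the proof.

**Lemma 3 (Hermite test).** *Under Assumption 1 alone, for any fixed $L\ge3$ in the definition of $\Delta$,*
$$d_{\rm TV}(\mathbf p,\mathbf z)\ge c_L\min\{1,\Delta^4\},\qquad d_{\rm TV}(\mathbf p,\mathbf z)\ge1-C_L\Delta^{-c_L}.$$

*Proof.* Constants here may depend on $L$, and we may assume $\Delta>0$. Let $\mu_m=\mathbb EH_m(\mathbf p)$, so that $\mu_1=\mu_2=0$. As formal power series,
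$$\sum_{m\ge3}\frac{\langle\kappa_m,\mathbf t^{\otimes m}\rangle}{m!}=\log\Big(1+\sum_{m\ge3}\frac{\langle\mu_m,\mathbf t^{\otimes m}\rangle}{m!}\Big).$$
Each $\kappa_m$ is thus a fixed combination of symmetrized tensor products of $\mu_3,\dots,\mu_m$. With $M=\max_{3\le m\le L}\|\mu_m\|_{\rm F}$, we get $\Delta\lesssim M+M^L$. Therefore $M\gtrsim\min\{\Delta,\Delta^{1/L}\}$.

Choose $m$ attaining the maximum, and let $Q=\langle\mu_m,H_m\rangle/M$. Then $\mathbb EQ(\mathbf p)=M$, $\mathbb EQ(\mathbf z)=0$ and $\mathbb EQ(\mathbf z)^2=m!$.

Couple $\mathbf p$ and $\mathbf z$ so that they differ with probability $a=d_{\rm TV}(\mathbf p,\mathbf z)$, and let $X=Q(\mathbf p)-Q(\mathbf z)$. Hölder's inequality, followed by (F5) for $Q(\mathbf p)$ and $Q(\mathbf z)$ separately, gives
$$\|X\|_{L^2}\le a^{1/4}\|X\|_{L^4}\le Ca^{1/4}(\|X\|_{L^2}+1).$$
So either $Ca^{1/4}>\frac12$, or $M\le\|X\|_{L^2}\le2Ca^{1/4}$. This proves the first bound.

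For the second, we may assume $M\ge1$. Markov's inequality gives $\Pr(|Q(\mathbf z)|>\sqrt M)\le m!/M$. Since $\|Q(\mathbf p)\|_{L^2}\ge M$, (F5) gives $\Pr(|Q(\mathbf p)|\le\sqrt M)\lesssim M^{-1/(2qL)}$. The event $\{|Q|>\sqrt M\}$ therefore separates the two laws as claimed. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

We may assume $\tau\le1$ for the first claim. View $\Psi=\sum_i\mathbf A_i\otimes\mathbf A_i$ as a symmetric tensor of order $q$ over $\mathbb R^d\otimes\mathbb R^d$. Its flattenings are the sums of Kronecker products $\Psi_j=\sum_i\mathbf M_{i,j}\otimes\mathbf M_{i,j}$. For $1\le j\le q-1$,
$$\|\Psi_j\|_{\rm F}^2=r,\qquad\|\Psi_j\|_{\rm op}\le\|\boldsymbol\Sigma_{q-j}\|_{\rm op}^{1/2}\|\boldsymbol\Sigma_j\|_{\rm op}^{1/2}\le\rho,\qquad\tau=\max_j\|\Psi_j\Psi_j^\top\|_{\rm F}.\tag{9}$$
The middle bound follows by writing $\Psi_j=\sum_i(\mathbf M_{i,j}\otimes\mathbf I)(\mathbf I\otimes\mathbf M_{i,j})$ as a block row times a block column. The two identities follow by expanding squares. In the same way, $\|T_G\|_{\rm F}^2$ is the contraction along $G$ with $\Psi$ at every vertex.

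*Claim.* A connected loopless network of at least two copies of $\Psi$, with at least one free leg, has Frobenius norm at most $\tau$.

For two vertices, this is (9). For more vertices we use induction. Attaching a vertex along between $1$ and $q-1$ of its legs multiplies the norm by at most $\rho\le1$. Choose a vertex $b$ with a free leg, and consider the components left when $b$ is deleted. Each of them has a free leg.

- If all components have at least two vertices, their tensor product has norm at most $\tau$, since $\tau\le1$. We then reattach $b$.
- Otherwise, some vertex $v$ is joined only to $b$, by at most $q-1$ edges. We apply the induction hypothesis to the network without $v$, and then reattach $v$.

This proves the claim.

A connected diagram on $m\ge4$ vertices is regular, so its underlying graph is not a star. It therefore has two vertex-disjoint edges. Grow these into a partition of the vertices into two connected sets. The claim and Cauchy–Schwarz give $\|T_G\|_{\rm F}^2\le\tau^2$. By (F3), $\Delta\lesssim\|\kappa_3\|_{\rm F}+\tau$, and Theorem 1 gives the first claim.

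For the second claim, it suffices to check that $\tau\lesssim\|\kappa_4\|_{\rm F}$. We have $\tau=\|T_G\|_{\rm F}$ for one connected diagram on four vertices. If the entries are nonnegative, there is no cancellation in (F3). For commuting matrices, $\kappa_4(i_1,\dots,i_4)=12\operatorname{tr}(\mathbf A_{i_1}\cdots\mathbf A_{i_4})$. For $r=1$, use (F4). ∎

### D.2 Proof of Corollary 2

For every real $a\ne0$,
$$d_{\rm TV}(\mathbf z/a,\mathbf z)=d_{\rm TV}(a\mathbf z,\mathbf z)\lesssim\sqrt r\,|a-1|.\tag{10}$$
This follows from Pinsker's inequality if $|a-1|\le\frac12$, and it is trivial otherwise.

Write $\bar{\mathbf x}=\sqrt d\,\mathbf x/\|\mathbf x\|$ and $p_0=(\|\mathbf x\|^2-d)/\sqrt{2d}$. Then
$$\mathbf p=a(p_0)\,\bar{\mathbf p},\qquad a(t)=\frac{1+t\sqrt{2/d}}{\sqrt{1+2/d}}.$$
Here $p_0$ is independent of $\bar{\mathbf p}$, and $\mathbb E|a(p_0)-1|\lesssim d^{-1/2}$. It follows that $W_1(\mathbf p,\bar{\mathbf p})\lesssim\sqrt{r/d}$. By (10), we also have $d_{\rm TV}(\mathbf p,\mathbf z)\le d_{\rm TV}(\bar{\mathbf p},\mathbf z)+C\sqrt{r/d}$. Theorem 1 now gives the $W_1$ bound and the lower bound.

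For the remaining bound, add the feature $p_0$, whose matrix is $\mathbf A_0=\mathbf I/\sqrt d$. The enlarged family is orthonormal, because the $\mathbf A_i$ are traceless. Its parameter is $\rho+1/d\le2\rho\le(r+1)^{-\beta/2}$ by Remark 1, so Assumption 2 holds.

Write $\mathbf A(\mathbf t)=\sum_{i\ge1}t_i\mathbf A_i$. The $m$-th cumulant of $t_0p_0+\langle\mathbf t,\mathbf p\rangle$ is
$$2^{m/2-1}(m-1)!\sum_{j=0}^m\binom mj\Big(\frac{t_0}{\sqrt d}\Big)^{m-j}\operatorname{tr}\mathbf A(\mathbf t)^j.$$
For $3\le m\le L$, the terms with $j\ge3$ give tensors of norm $\mathcal O(\|\kappa_j\|_{\rm F})$. The terms $j=2$ and $j=0$ give $\mathcal O(\sqrt{r/d})$, and the term $j=1$ vanishes. By Theorem 1, $(p_0,\mathbf p)$ is within $C(\Delta+\sqrt{r/d})$ of a standard Gaussian $(z_0,\mathbf z)$ in total variation. So $\bar{\mathbf p}$ is within the same distance of $\mathbf z/a(z_0)$. Applying (10) conditionally on $z_0$ finishes the proof. ∎

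### D.3 Proof of Corollary 3

**Worst case.** By (9), $\tau^2\le r\rho^2$. For odd $q$, $\kappa_3=0$. For even $q$, every diagram on three vertices has $q/2$ edges between each pair. Hence $\|\kappa_3\|_{\rm F}^2\lesssim\operatorname{tr}\Psi_{q/2}^3\le r\rho$.

If $r\rho^2>1$, both claimed bounds are trivial, since $\rho\le K^2r/d$. Otherwise, Assumption 2 holds with $\delta=\frac12$, and Corollary 1 gives the bounds.

**Diagonal features.** Let $\mathbf w_a=(w_{ia})_{i\le r}$, and let $\lambda_m$ be the $m$-th cumulant of $h_q(x_1)$. By (F3), $\lambda_4>0$, and $\lambda_3\ne0$ exactly when $q$ is even. Independence of the coordinates gives $\kappa_m=\lambda_m\sum_a\mathbf w_a^{\otimes m}$. Since $\sum_a\|\mathbf w_a\|^2=r$,
$$\|\kappa_4\|_{\rm F}^2=\lambda_4^2\sum_{a,a'}\langle\mathbf w_a,\mathbf w_{a'}\rangle^4\ge\lambda_4^2\sum_a\|\mathbf w_a\|^8\ge\lambda_4^2\,r^4/d^3.$$
Lemma 3 with $L=4$ proves item 3.

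**Walsh features.** Here $\rho=r/d$ and $\kappa_m(s_1,\dots,s_m)=\lambda_md^{1-m/2}\,\mathbf 1\{s_1+\dots+s_m=0\}$. In the same way, $\tau^2=\nu_4/d^2$. Theorem 1 and Corollary 1 prove item 2.

For the table, note that $r^2\le\nu_4\le r^3$, and that $\nu_4\ge r^4/|\mathcal S+\mathcal S|$ by Cauchy–Schwarz.

- A subspace without $0$ has $\nu_3=r(r-1)$ and $\nu_4\asymp r^3$.
- An affine subspace avoiding $0$ has $\nu_3=0$ and $\nu_4=r^3$.
- A uniformly random $r$-subset of $\{s:s_1=1\}$ has $\nu_3=0$. Four of its distinct elements sum to zero with probability $\mathcal O(1/d)$, so $\mathbb E\nu_4\le3r^2+Cr^4/d$. Hence $\nu_4\asymp r^2+r^4/d$ with probability at least $0.99$.

**Best case.** The lower bounds follow from Lemma 2, together with Lemma 3 or Theorem 1.

For the upper bound, let $\widetilde{\mathbf A}_i=d^{-q/2}\operatorname{Sym}(\mathbf G_i)$, where the $\mathbf G_i$ have independent standard Gaussian entries. These are isotropic Gaussian vectors in a space of dimension at least $d^q/q!$. We use the standard fact that the singular values of an $a\times b$ standard Gaussian matrix, with $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ except with probability $2e^{-t^2/2}$. It has two consequences.

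- Each nontrivial flattening of $\widetilde{\mathbf A}_i$ has operator norm $\mathcal O(d^{-1/2})$ and Frobenius norm $\mathcal O(1)$. This holds in every fixed moment, and for all $i$ at once with probability $1-o(1)$.
- With probability $1-o(1)$, the Gram matrix of the $\widetilde{\mathbf A}_i$ is at least $c\mathbf I$.

Orthonormalization therefore applies a matrix of bounded operator norm to the feature index. This increases $\rho$, $\tau$ and $\|\kappa_3\|_{\rm F}$ by at most a constant factor, so it suffices to bound them for the $\widetilde{\mathbf A}_i$. In particular $\rho\lesssim r/d$, and Assumption 2 holds.

The entries that define $\kappa_3$ and $\tau$ are, up to constants, traces of products of $m=3$ and $m=4$ flattenings. A product of $m-1$ flattenings has Frobenius norm $\mathcal O(d^{-(m-2)/2})$ in $L^2$. The Gaussian Poincaré inequality thus bounds the variance of each entry by $Cd^{-q}d^{-(m-2)}\le Cd^{-m}$.

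The mean of an entry vanishes unless each feature index occurs an even number of times. This leaves at most $3r^2$ entries, all with $m=4$, and each has mean $\mathcal O(1/d)$. For the $\widetilde{\mathbf A}_i$ we conclude that
$$\mathbb E\big[\|\kappa_3\|_{\rm F}^2+\tau^2\big]\lesssim\frac{r^3}{d^3}+\frac{r^4}{d^4}+\frac{r^2}{d^2}\lesssim\frac{r^2}{d^2}.$$
Markov's inequality and Corollary 1 finish the proof. ∎

### D.4 Proof of Corollary 4

Up to scaling, the distinct entries of $\mathbf W$ are $p_\alpha=n^{-1/2}\sum_sh_\alpha(\mathbf x_s)$, where $h_\alpha$ runs over the normalized Hermite polynomials of degree $q$ on $\mathbb R^k$. They satisfy Assumption 1 with $d=nk$ and $r\le k^q$. Discarding entries cannot increase the distance. So we prove the upper bound for all entries, and the lower bounds for those with distinct indices.

**The range $n\ge k^{q-1/2}$.** For $1\le j\le q-1$, the matrix $\boldsymbol\Sigma_j$ is block diagonal, with one nonzero block for each $s$. That block is $n^{-1}$ times the partial trace, over $q-j$ factors, of the projection onto symmetric tensors in $(\mathbb R^k)^{\otimes q}$. Its norm is at most $k^{q-j}/n$. Hence
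$$\rho\le k^{q-1}/n\le k^{-1/2}\le r^{-1/(2q)}.$$
Assumption 2 holds with $\delta=1/(2q)$, for this family and for every subfamily.

By independence, $\kappa_m(\alpha_1,\dots,\alpha_m)$ is $n^{1-m/2}$ times the joint cumulant of $h_{\alpha_1}(\mathbf x_1),\dots,h_{\alpha_m}(\mathbf x_1)$. That cumulant is bounded. By sign symmetry, it vanishes unless each coordinate has even total multiplicity. A nonzero entry thus involves at most $mq/2$ coordinates, and there are $\mathcal O(k^{mq/2})$ such entries. Therefore
$$\|\kappa_m\|_{\rm F}^2\lesssim\frac{k^{mq/2}}{n^{m-2}},\qquad\text{and }\kappa_3=0\text{ for odd }q.$$
Since $n\ge k^{q/2}$, the bounds for $m\ge4$ are at most $Ck^{2q}/n^2$. This gives $d_{\rm TV}\lesssim\min\{1,\eta\}$.

For the lower bounds, identify an entry with distinct indices with a $q$-subset of $[k]$.

- For even $q$, take disjoint sets $E_1,E_2,E_3$ of size $q/2$. The monomials indexed by their three pairwise unions have joint cumulant $1$. Hence $\|\kappa_3\|_{\rm F}^2\gtrsim k^{3q/2}/n$.
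- For any $q$, take disjoint sets $E_1,\dots,E_4$ of sizes $1,q-1,1,q-1$. The monomials indexed by the four cyclically consecutive unions have joint cumulant $1$. Hence $\|\kappa_4\|_{\rm F}^2\gtrsim k^{2q}/n^2$.

Thus $\Delta\gtrsim\eta$, and Theorem 1 gives both lower bounds.

**The range $n<k^{q-1/2}$.** Here $\eta\ge1$, so only the lower bounds need proof. Let $k'=\lfloor n^{1/(q-1/2)}\rfloor\le k$.

If $k'\ge2q$, keep only the entries with distinct indices in $[k']$. The previous case applies to them and gives $\Delta\gtrsim k'^q/n\gtrsim\sqrt{k'}$. The distance is therefore at least a constant, and it tends to $1$ as $n\to\infty$.

If $k'<2q$, then $n$ is bounded. A single entry has fourth cumulant $(3^q-3)/n\gtrsim1$, and Lemma 3 bounds the distance below by a constant. ∎
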